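# A Short Proof of the Query Complexity Bounds for Sampling-and-Classification Optimization in Discrete Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling-and-classification (SAC) algorithms minimize a function by sampling from regions that a classifier labels as good. Qian and Yu showed that, with error-target dependence $\theta<1$ and constant shrinking rate $\gamma$, such an algorithm has $(\epsilon,\delta)$-query complexity $\mathcal O((1-\epsilon/n)\,n\log n\ln\frac1\delta)$ on OneMax. Their proof combines a general complexity theorem with Vapnik-Chervonenkis (VC) theory.**

**This paper proves the result by counting points in a single iteration, using neither tool. The argument works for any hypothesis space and improves the OneMax bound by a factor of $n$ under the same two conditions. It also gives the companion bounds for LeadingOnes, Trap and linear pseudo-Boolean functions, the last with a necessary correction in a degenerate case.**

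## I. Introduction

Many heuristic optimizers alternate between drawing solutions and fitting a model to their values. In the sampling-and-classification (SAC) algorithms of Yu and Qian [1], the model is a binary classifier, and new solutions come partly from its positive region and partly from the whole space. Performance is measured by the $(\epsilon,\delta)$-query complexity, the number of evaluations needed to come within $\epsilon$ of the optimum with probability $1-\delta$.

Yu, Qian and Hu [2] bounded this complexity in terms of three properties of the classifiers: error-target dependence, shrinking rate and generalization error. Qian and Yu [3] applied that bound to discrete problems. Their main result, Theorem 2 of [3], concerns OneMax, and their other three results are derived from its proof. They assume control of the first two properties. To control the third, they show that the data are linearly separable and invoke a VC generalization bound together with the VC-dimension of halfspaces. We know of no other proof of these results.

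In this paper, we show that the generalization error does not need to be controlled. The shrinking condition already bounds the misclassified region by $1+\gamma$ times the size of the set being learned. Thus the error can be large only if that set is large, and then the uniform samples hit it. One chain of inequalities expresses this and gives a constant success probability for each sample of the last iteration on OneMax. The proof uses no outside result.

Section II gives the setting and earlier results, Section III contains the proofs, and Section IV concludes.

## II. Preliminaries

### A. Problems and Performance Evaluation

Let $X$ be a finite set, and let $f\colon X\to\mathbb R$ have minimum $f^*$. For $D\subseteq X$, write $|D|=\#D/\#X$, and let $\mathcal U_D$ be the uniform distribution on $D$. For a threshold $\alpha$ and an approximation level $\epsilon>0$, put

$$D_\alpha=\{x: f(x)\le\alpha\},\qquad D_\epsilon=\{x: f(x)\le f^*+\epsilon\}.$$

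Since $X$ is finite, every nonempty sublevel set equals $D_{\epsilon'}$ for some level $\epsilon'>0$. We write $\Delta$ for symmetric difference and $\log$ for the base two logarithm.

**Definition 1 ($(\epsilon,\delta)$-Query Complexity [1], [2])** *For $\epsilon>0$ and $0<\delta<1$, this is the number of evaluations of $f$ within which an algorithm finds a point of $D_\epsilon$ with probability at least $1-\delta$.*

As in [3], for the concrete problems $\epsilon$ is one of the attained gaps $f(x)-f^*$. We omit the case $D_\epsilon=X$, in which the first query succeeds. At least one query is always needed, so $\ln\frac1\delta$ inside $\mathcal O(\cdot)$ is read as $\max\{1,\ln\frac1\delta\}$.

### B. Classification-Based Optimization Method

The method [2], [3] takes a classification algorithm, a sample size $m$, a parameter $\lambda\in(0,1)$ and thresholds $\alpha_1>\dots>\alpha_T$.

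**Algorithm 1** Classification-Based Optimization

1. Draw and evaluate $m$ independent points from $\mathcal U_X$.
2. For $t=1,\dots,T$:
   - Label each point $x$ of the latest sample positive if $f(x)\le\alpha_t$, and negative otherwise.
   - Train a classifier $h_t$ on these data, and let $D_{h_t}$ be its positive region.
   - Draw and evaluate $m$ independent points from $\lambda\,\mathcal U_{D_{h_t}}+(1-\lambda)\,\mathcal U_X$.
3. Return the best point evaluated.

A run makes $(T+1)m$ queries. If $D_{h_t}$ is empty, we take $\mathcal U_{D_{h_t}}$ to be $\mathcal U_X$. Our upper bounds hold for any other convention as well.

### C. Previous Theoretical Results

The theorems of [3] assume the following two conditions from [2] on the classifiers that the algorithm produces.

**Definition 2 (Error-Target $\theta$-Dependence)** *For every $t$ and every level $\epsilon'>0$,*

$$\Big|\,|D_{\epsilon'}\cap(D_{\alpha_t}\Delta D_{h_t})|-|D_{\epsilon'}|\cdot|D_{\alpha_t}\Delta D_{h_t}|\,\Big|\le\theta\,|D_{\epsilon'}|.$$

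**Definition 3 ($\gamma$-Shrinking Rate)** *For every $t$, $|D_{h_t}|\le\gamma\,|D_{\alpha_t}|$.*

As in [3], the parameters $\theta<1$, $\gamma>0$ and $\lambda$ are constants in asymptotic statements. The value used there is $\lambda=1/2$.

In the general bound of [2], iteration $t$ contributes a term proportional to

$$\frac{1-\theta-R_t/(1-\lambda)}{\gamma\,|D_{\alpha_t}|},\tag{1}$$

where $R_t$ is the generalization error of $h_t$. The purpose of VC theory in [3] is to keep this numerator above a positive constant.

Han, Li, Guo and Jin [4] pointed out that the corresponding numerator for the sequential method can be nonpositive. They replaced error-target dependence by a direct assumption on the overlap of $D_\epsilon$ and $D_{h_t}$. Hashimoto, Yadlowsky and Duchi [5] criticized the strength of the assumption in [2] and analyzed a different algorithm.

Two steps below come from this line of work. The use of error-target dependence to bound the overlap appears for $\theta=0$ in [1, Lemma 3] and underlies (1). The estimate of the failure probability from the success probability of one sample appears in [1, Theorem 1]. Our contribution is to bound the error by the shrinking condition and charge it to the uniform part of the sampling distribution.

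## III. Analysis on Discrete Problems

Throughout this section, Algorithm 1 has error-target dependence $\theta<1$ and shrinking rate $\gamma>0$, and

$$C=\frac{1+\gamma}{(1-\theta)\min\{\lambda,1-\lambda\}}.$$

**Lemma 1** *Let $f$ be any function on a finite set. Fix an iteration $t$ with $D_{\alpha_t}\neq\emptyset$, and let $r=\max\{1,|D_{\alpha_t}|/|D_\epsilon|\}$. If $m\ge Cr\ln\frac1\delta$, then iteration $t$ finds a point of $D_\epsilon$ with probability at least $1-\delta$.*

*Proof.* Condition on the run up to the choice of $h_t$. Put $A=D_{\alpha_t}$, $H=D_{h_t}$ and $G=A\cap D_\epsilon$. The set $G$ is the smaller of two nonempty sublevel sets, so Definition 2 applies to it and $|A|=r|G|$.

Let $q$ be the probability that a draw from $\mathcal U_H$ lies in $G$. Each sample of iteration $t$ then lies in $G$ with probability $p=\lambda q+(1-\lambda)|G|$. Since $G\subseteq A$,

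$$\begin{aligned}
|G|&=|G\cap H|+|G\cap(A\Delta H)|\\
&\le q|H|+|G|\big(|A\Delta H|+\theta\big)\\
&\le q\gamma|A|+|G|\big((1+\gamma)|A|+\theta\big).
\end{aligned}$$

The first inequality is Definition 2. The second uses $|A\Delta H|\le|A|+|H|$ and Definition 3. Dividing by $|G|$ gives

$$1-\theta\le r\big(\gamma q+(1+\gamma)|G|\big)\le\frac{r(1+\gamma)}{\min\{\lambda,1-\lambda\}}\;p.$$

Hence $p\ge1/(Cr)$, and the $m$ independent samples all miss $G$ with probability $(1-p)^m\le e^{-m/(Cr)}\le\delta$. ■

It remains to read off $r$ for each problem. From now on $X=\{0,1\}^n$ with $n\ge2$. We use the thresholds of [3]:

$$T=\Big\lceil\Big(1-\frac\epsilon W\Big)\log n\Big\rceil,\qquad \alpha_t=M-\frac{Wt}{\log n}\ \ (t<T),\qquad \alpha_T=M-W+\epsilon.\tag{2}$$

Here $(M,W)=(0,n)$, except in Section III-B. The analysis in [3] assumes that $(1-\epsilon/W)\log n$ is a positive integer, and in that case (2) is exactly its schedule. In all cases $T\le\lceil\log n\rceil$.

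### A. On OneMax Problem

The OneMax problem is to minimize $f(x)=-\sum_i x_i$. The following statement contains the main theorem of [3].

**Theorem 1 (cf. [3, Theorem 2])** *On OneMax, Algorithm 1 with any sample size $m\ge C\ln\frac1\delta$ finds a point of $D_\epsilon$ with probability at least $1-\delta$. With the least such $m$, its $(\epsilon,\delta)$-query complexity is $\mathcal O(T\ln\frac1\delta)$, and in particular is*

$$\mathcal O\Big(\Big(1-\frac\epsilon n\Big)\,n\log n\,\ln\frac1\delta\Big).\tag{3}$$

*Proof.* We have $\alpha_T=\epsilon-n=f^*+\epsilon$, so Lemma 1 applies at $t=T$ with $r=1$. The run makes $(T+1)m$ queries. Bound (3) follows from $T\le\lceil\log n\rceil$ and $n-\epsilon\ge1$. ■

Bound (3) does not depend on taking small samples. In the setting of [3], where $T=(1-\epsilon/n)\log n$, it holds for every $m$ allowed by Lemma 1 with $m=\mathcal O(n\ln\frac1\delta)$. A classifier that needs order $n$ training points, as in [3], is therefore covered. The same remark applies to the three theorems below.

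### B. On Linear Pseudo-Boolean Functions

Let $f(x)=\sum_i w_ix_i$ with $\sum_i|w_i|\le\rho$, and take $(M,W)=(\rho,2\rho)$ in (2).

The argument of [3] divides by $|D_{\alpha_T}|$, as in (1), so it tacitly requires $\alpha_T\ge f^*$. When this holds, we leave the schedule unchanged. Otherwise we replace the first threshold that is at most $f^*$ by $f^*$, and stop after that iteration. This correction uses the value $f^*$, as the OneMax schedule does.

**Theorem 2 (cf. [3, Theorem 3])** *With these thresholds and $m=\lceil C\ln\frac1\delta\rceil$, the $(\epsilon,\delta)$-query complexity on $f$ is $\mathcal O(\log n\ln\frac1\delta)$, and in particular is*

$$\mathcal O\Big(\Big(1-\frac\epsilon{2\rho}\Big)\,n\log n\,\ln\frac1\delta\Big).$$

*Proof.* Since $f^*\ge-\rho$, we have $\epsilon-\rho\le f^*+\epsilon$. So in both cases the last threshold lies in $[f^*,f^*+\epsilon]$, and Lemma 1 applies with $r=1$. The second bound follows because $\epsilon\le\max f-f^*=\sum_i|w_i|\le\rho$. ■

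Some correction is necessary. Take $n=2^k$ with $k\ge3$ odd, $f(x)=\sum_ix_i$, $\rho=nk$ and $\epsilon=1$. In (2), each $\alpha_t=n(k-2t)$ with $t<T$ is an odd multiple of $n$, and $\alpha_T<0$. Every $D_{\alpha_t}$ is therefore $X$ or $\emptyset$. The constant classifier that agrees with the labels is exact, so $\theta=0$ and $\gamma=1$. Yet the run is uniform search, and each query succeeds with probability only $(n+1)/2^n$.

### C. On LeadingOnes Problem

The LeadingOnes problem is to minimize $f(x)=-\sum_{i=1}^n\prod_{j\le i}x_j$.

**Theorem 3 (cf. [3, Theorem 4])** *Theorem 1 also holds for LeadingOnes.*

*Proof.* The proof of Theorem 1 used only that the set of values of $f$ is $\{-n,\dots,0\}$. ■

### D. On Trap Problem

The Trap problem is to minimize $f(x)=-(n+1)\prod_i(1-x_i)-\sum_ix_i$.

**Theorem 4 (cf. [3, Theorem 5])** *On Trap, with $m=\lceil 3C(n-\epsilon)\ln\frac1\delta\rceil$, the $(\epsilon,\delta)$-query complexity satisfies (3).*

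*Proof.* Here $f^*=-n-1$ and $\epsilon\in\{1,\dots,n-1\}$. The set $D_\epsilon$ consists of $0^n$ and the strings with fewer than $\epsilon$ zeros. The set $D_{\alpha_T}$ adds the strings with exactly $\epsilon$ zeros. Thus, at $t=T$,

$$r\le1+\binom n\epsilon\Big/\binom n{\epsilon-1}=1+\frac{n-\epsilon+1}{\epsilon}\le3(n-\epsilon).$$

Lemma 1 applies, and $(T+1)m=\mathcal O((n-\epsilon)\log n\ln\frac1\delta)$. ■

## IV. Conclusions

The discrete-domain bounds of Qian and Yu follow from applying their two conditions to one iteration. Linear separability, zero training error, bounded VC-dimension and a convergence rate for the learner are all unnecessary.

Like the original theorems, ours are conditional on $\theta$ and $\gamma$, and the proof shows how strong these conditions are. In particular, Theorem 1 does not give a black-box algorithm for OneMax with $\mathcal O(\log n)$ queries. When the optimum is hidden, the classical information-theoretic argument [6], [7] rules this out, so a classifier meeting both conditions with such small samples must carry prior knowledge of the problem. The remaining question for a concrete classifier is how many samples it needs to meet them.
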